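\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Symmetry Proof of the Stein--Laplace Characterization of the Pareto Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pareto distribution is a standard model for heavy tails, and several tests of its fit rest on an identity of Bhati and Khandelwal that combines Stein's method with the Laplace transform. This article gives a short proof that the identity characterizes the distribution. We multiply an arbitrary solution by an independent Pareto variable and evaluate one expectation in both orders. No fixed-point characterization is invoked and no differential equation is solved. The proof covers every positive random variable, so the density and integrability assumptions of the original theorem are not needed. It also applies to the Fourier transform.
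\end{abstract}

\section{Introduction}

Since \citet{pareto} used it to describe incomes, the Pareto distribution has served as a basic model for data in which very large values matter. Many goodness-of-fit (gof) tests are available for it, and they are reviewed in \citet{review}. A number of them measure how far a sample is from satisfying some identity. To justify such a test against general alternatives, one has to show that no other distribution satisfies that identity.

Stein's method \citep{stein} is a rich source of identities of this kind. \citet{betsch} used it to describe a large class of densities as the unique solutions of fixed-point equations. By taking the Laplace transform of such an equation, \citet{weibull} obtained a characterization of the Weibull distribution, and \citet[Theorem~1]{BK} obtained one of the Pareto distribution. The latter theorem, which underlies three gof statistics, is the subject of this article. Its original proof verifies the regularity conditions of \citet{betsch} and then applies their general theorem, which in turn depends on the solution of a Stein equation.

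The closest earlier argument is that of \citet[Theorem~1]{BEK}. They treat a closely related identity for arbitrary positive random variables, by deriving a differential equation for the Laplace transform and solving it. Our proof of necessity is their one-line integration.

What is new here is the proof of sufficiency, which deduces uniqueness from the fact that one solution is already known. If $X$ and $Y$ are independent solutions, the identity can be applied to the product $XY$ through either factor, and a comparison of the two results shows that $X$ and $Y$ have the same law. The device of integrating against two solutions in both orders is borrowed from the classical proof that Haar measure on an abelian group is unique (see \citealp[Section~1.1]{rudin}).

For $\alpha>0$, let $P(\alpha)$ denote the Pareto distribution with shape $\alpha$ and scale $1$, whose density is
\[
f(x;\alpha)=
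\begin{cases}
\alpha x^{-\alpha-1}, & x\ge 1,\\
0, & x<1.
\end{cases}
\]
Section~\ref{main} proves the characterization of $P(\alpha)$, and Section~\ref{compare} compares the proof with the earlier ones. Section~\ref{fourier} gives the Fourier version, and Section~\ref{conclusion} closes with open problems.

Throughout, $\E$ denotes expectation, $\mathbb{P}_X$ is the law of $X$, and $\mathscr{L}_X(t)=\E(e^{-tX})$. A positive random variable takes its values in $(0,\infty)$. To say that an identity between expectations holds includes saying that they exist.

\section{Scale Symmetry in the Stein--Laplace Characterization}\label{main}

Fix $\alpha>0$ and put
\[
h_t(x)=\Big(t+\frac{\alpha+1}{x}\Big)e^{-tx},\qquad t,x>0.
\]
Up to sign, this is the Pareto Stein operator $g\mapsto g'(x)-(\alpha+1)g(x)/x$ applied to $g(x)=e^{-tx}$. The function $h_t$ is positive, and its definition shows that
\begin{equation}\label{scale}
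\frac{h_{ty}(x)}{y}=h_t(xy)=\frac{h_{tx}(y)}{x},\qquad t,x,y>0.
\end{equation}

Apart from Tonelli's theorem, the proof quotes only the uniqueness theorem for Laplace transforms \citep[Section~XIII.1]{feller}: if $\mu$ and $\nu$ are Borel measures on $(0,\infty)$ with $\int e^{-tx}\mu(dx)=\int e^{-tx}\nu(dx)<\infty$ for all $t>0$, then $\mu=\nu$.

The following theorem was stated by \citet{BK} under the further assumptions that $X$ has a differentiable density $f$ and that $\E|Xf'(X)/f(X)|<\infty$.

\begin{thm}\label{thm:main}
Let $\alpha>0$. A positive random variable $X$ follows $P(\alpha)$ if and only if
\begin{equation}\label{identity}
\mathscr{L}_X(t)=\E\bigg(\frac{\alpha+1}{X}\cdot\frac{e^{-t}-e^{-tX}}{t}\bigg)
\qquad\text{for all } t>0.
\end{equation}
\end{thm}

\begin{proof}
Put $c=(\alpha+1)\E(1/X)$. If $X\sim P(\alpha)$, then $c=\alpha$. If \eqref{identity} holds, then $c$ is again finite, because $(e^{-1}-e^{-X})/X$ is integrable and its numerator is bounded away from zero on $\{X\le 1/2\}$. In either case we may multiply \eqref{identity} by $t$ and rearrange it into the equivalent form
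\begin{equation}\label{reduced}
\E\,h_t(X)=c\,e^{-t}\qquad\text{for all } t>0.
\end{equation}

For $Y\sim P(\alpha)$ we have
\begin{equation}\label{forward}
\E\,h_t(Y)=\int_1^\infty h_t(y)\,\alpha y^{-\alpha-1}\,dy
=\Big[-\alpha y^{-\alpha-1}e^{-ty}\Big]_{y=1}^{\infty}=\alpha e^{-t},
\end{equation}
which proves necessity.

Conversely, let $X$ satisfy \eqref{reduced}, and take $Y\sim P(\alpha)$ independent of $X$. By Tonelli's theorem and \eqref{scale}, we may compute $\E\,h_t(XY)$ by applying either \eqref{reduced} with $Y$ held fixed or \eqref{forward} with $X$ held fixed. This gives
\begin{equation}\label{swap}
c\,\E\bigg(\frac{e^{-tY}}{Y}\bigg)=\E\,h_t(XY)=\alpha\,\E\bigg(\frac{e^{-tX}}{X}\bigg)
\qquad\text{for all } t>0.
\end{equation}
The left side is finite, so the uniqueness theorem yields $c\,x^{-1}\mathbb{P}_Y(dx)=\alpha\,x^{-1}\mathbb{P}_X(dx)$, that is, $c\,\mathbb{P}_Y=\alpha\,\mathbb{P}_X$. Comparing total masses gives $c=\alpha$, and hence $X\sim P(\alpha)$.
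\end{proof}

\section{Comparison with Earlier Proofs}\label{compare}

The last paragraph of the proof never uses the value of $c$. Equations \eqref{forward} and \eqref{swap} therefore prove the following statement on their own.

\begin{cor}\label{cor}
Let $\alpha,c\in(0,\infty)$. A positive random variable $X$ satisfies \eqref{reduced} if and only if $c=\alpha$ and $X\sim P(\alpha)$.
\end{cor}

The case in which $c=\alpha$ is given in advance is Theorem~1 of \citet{BEK}. Their proof of sufficiency, which can be adapted to an unknown $c$, first uses Tonelli's theorem to obtain an integral equation for $\mathscr{L}_X$. It then shows that $\mathscr{L}_X$ is differentiable and derives
\[
t\mathscr{L}_X'(t)-\alpha\mathscr{L}_X(t)=-\alpha e^{-t}.
\]
This equation is solved with an integrating factor, and the boundedness of $\mathscr{L}_X$ removes the boundary term at infinity. A change of variable identifies the solution as the Pareto transform, after which the uniqueness theorem applies.

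The proof in Section~\ref{main} keeps the first and last of these tools and replaces the steps between them by \eqref{swap}. Averaging over $Y$ has the same effect as the integrating factor, but it calls for no further calculation, since the only integral involved is \eqref{forward}, which is needed for necessity anyway.

The proof of \citet{BK} also uses Tonelli's theorem and the uniqueness theorem. In addition it needs the fixed-point theorem of \citet{betsch} and a check of its hypotheses. That theorem concerns variables with a density on $(1,\infty)$, whereas \eqref{swap} rules out atoms, singular parts and mass below $1$ without a separate argument.

\section{Extension to the Fourier Transform}\label{fourier}

\citet{BK} suggest combining Stein's method with other integral transforms. Since \eqref{scale} is purely algebraic, the proof above carries over to imaginary $t$.

\begin{thm}\label{thm:fourier}
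Let $\alpha>0$. A positive random variable $X$ follows $P(\alpha)$ if and only if
\begin{equation}\label{cf}
\E(e^{iuX})=\E\bigg(\frac{\alpha+1}{X}\cdot\frac{e^{iuX}-e^{iu}}{iu}\bigg)
\qquad\text{for all real } u\ne0.
\end{equation}
\end{thm}

\begin{proof}
Again $c=(\alpha+1)\E(1/X)$ equals $\alpha$ if $X\sim P(\alpha)$. It is finite if \eqref{cf} holds at $u=1$, since $|e^{iX}-e^{i}|\ge 2\sin(1/4)$ on $\{X\le1/2\}$. Define $h_t$ for $t=-iu$ by the same formula as before. In either case \eqref{cf} is then equivalent to $\E\,h_t(X)=ce^{-t}$ for all purely imaginary $t\neq0$. Equation \eqref{forward} remains valid for such $t$, because $y^{-\alpha-1}\to0$ as $y\to\infty$. This proves necessity.

Conversely, assume \eqref{cf} and take $Y\sim P(\alpha)$ independent of $X$. The bound $|h_t(XY)|\le|t|+(\alpha+1)/X$ permits the use of Fubini's theorem, so \eqref{swap} holds for all purely imaginary $t\ne0$, and at $t=0$ by continuity. A finite measure is determined by its Fourier transform \citep[Section~XV.3]{feller}. Thus $c\,x^{-1}\mathbb{P}_Y(dx)=\alpha\,x^{-1}\mathbb{P}_X(dx)$, and $X\sim P(\alpha)$ as before.
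\end{proof}

\section{Conclusion and Open Problems}\label{conclusion}

The Stein--Laplace characterization of the Pareto distribution follows from one elementary integral and the symmetry of the product $XY$. The same argument proves the theorem of \citet{BK} without its regularity assumptions, the related theorem of \citet{BEK}, and a Fourier analogue.

This article concerns the characterization only. The null distributions and the power of gof tests based on \eqref{cf} are not studied here. The proof also depends on the scaling relation \eqref{scale}, which reflects the power form of the Pareto density. It would be interesting to know whether some other symmetry gives an equally short proof for the Weibull identity of \citet{weibull}.

\end{document}
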